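# A Short Proof of the Complexity Bounds for Fast Multiple Splitting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Ma showed that their fast $K$-splitting algorithms minimize a sum of $K$ smooth convex functions to accuracy $\epsilon$ in $O(1/\sqrt{\epsilon})$ iterations. We give a short, self-contained proof of this theorem, with the original constant and for arbitrary doubly stochastic mixing matrices. An iteration is regrouped into two operations on a position and a velocity. The first does not increase a fixed energy, and the second contracts it. We also prove the $O(1/\epsilon)$ bound for the unaccelerated algorithms in a stronger form: it holds for each of the $K$ iterates, and the mixing matrices need only be column stochastic.

## 1. Introduction

Models in imaging and statistics often combine a data-fitting term with several regularizers. They lead to the problem

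$$\min_{x\in\mathbb R^n}\ F(x)\equiv\sum_{i=1}^K f_i(x),\tag{1.1}$$

where $K\ge2$ and every $f_i$ is convex. A splitting algorithm replaces (1.1) by subproblems that each retain only one of the $f_i$.

Convergent splitting methods for general $K$ were given by Spingarn [14] and by Eckstein and Svaiter [10]. Goldfarb and Ma [12] introduced two classes of methods with complexity bounds. Their multiple splitting algorithms (MSA) solve $K$ subproblems in parallel and mix the solutions by a doubly stochastic matrix. These need $O(1/\epsilon)$ iterations [12, Theorem 2.6]. Their fast algorithms (FaMSA) add an extrapolation of Nesterov's type [13] and need $O(1/\sqrt\epsilon)$ iterations [12, Theorem 3.2]. The latter is the main theorem of [12].

The proof in [12], the only one for FaMSA that we know in print, follows the analysis of FISTA by Beck and Teboulle [6]. It applies a one-step inequality at two points, adds the results with suitable weights, expands them into inner products and completes a square. A shorter analysis of FISTA applies the inequality at a single test point, located between the current iterate and a minimizer; see Tseng [15], Chambolle and Dossal [8], Beck [5, Chapter 10] and, recently, Bauschke and Moursi [4, Appendix A]. That analysis can be adapted to FaMSA, whose extrapolation formula is the one in monotone FISTA [7]. We regard this adaptation as the simplest proof previously available. Besides the test points, it uses a second auxiliary sequence of extrapolated points, two formulas for that sequence, and a potential with iteration-dependent weights.

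In this paper we work with the test points alone. With the origin at a minimizer, they already occur in the update formula of FaMSA. If they are taken as positions, an iteration consists of two operations:

1. Solve the subproblems at position plus velocity. The solutions become the new positions, and the displacements become the new velocities.
2. Mix the positions and multiply them by a factor $\rho^2$. Multiply the velocities by $\rho$.

The first operation does not increase the energy "objective gap plus squared velocity." The second multiplies it by at most $\rho^2$. The proof thus consists of one regrouping of terms, one use of the one-step inequality and one use of Jensen's inequality. It needs no second auxiliary sequence, no weights and no separate estimate for the first iteration.

The simplification lies in this decomposition; the underlying inequalities are not new. Lemma 2.3, which we prove in full, is the standard proximal gradient inequality; see [6], [5, Theorem 10.16] and [12, Lemma 2.5]. Its derivation from the strong convexity of the subproblem and the choice of test points follow [15, 8]. Our energy becomes the classical potential after multiplication by $t_k^2$. Unweighted energies of the same form occur in [8] and, under growth conditions, in [2]. Related accounts of acceleration contract the objective toward the current iterate [9], [11, §4.5], whereas we keep the objective fixed and contract the state toward the minimizer. For MSA we use a known potential for gradient and proximal point methods [3, 1], and observe that its convexity disposes of the mixing.

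Section 2 proves the one-step inequality and the bound for MSA. Section 3 proves the main theorem and treats a single-vector variant. Section 4 concludes.

## 2. Complexity of the multiple splitting algorithms

Our hypotheses are those of [12].

**Assumption 2.1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f_i$ is Lipschitz continuous with constant $L(f_i)$. Problem (1.1) has a solution $x^*$. The parameter $\mu$ satisfies $0<\mu\le 1/L$, where $L:=\max_i L(f_i)$.

A point $x$ is *$\epsilon$-optimal* if $F(x)-F(x^*)\le\epsilon$.

**Definition 2.2.** For $w\in\mathbb R^n$, let $p_i(w)$ be the unique minimizer over $y$ of the strongly convex function

$$Q_i(y;w):=f_i(y)+\sum_{j\ne i}\Big(f_j(w)+\langle\nabla f_j(w),y-w\rangle+\frac1{2\mu}\|y-w\|^2\Big).$$

The scaled objective gap and the *energy* are

$$G(x):=\frac{2\mu}{K-1}\big(F(x)-F(x^*)\big),\qquad H(x,v):=G(x)+\|v\|^2 .$$

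Every vector computed by the algorithms below is a value of some $p_i$ or an affine combination of earlier vectors. The algorithms therefore commute with translations, and **in the proofs we take $x^*=0$**. Then $G$ is convex and $G(0)=0$.

**Lemma 2.3.** *Let $u,w\in\mathbb R^n$ and $p=p_i(w)$ for some $i$. Then*

$$H(p,\,p-u)\le H(u,\,w-u).\tag{2.1}$$

*Proof.* For every $j$ and $y$,

$$0\le f_j(y)-f_j(w)-\langle\nabla f_j(w),y-w\rangle\le\frac1{2\mu}\|y-w\|^2.\tag{2.2}$$

Indeed, the middle expression is $\int_0^1\langle\nabla f_j(w+s(y-w))-\nabla f_j(w),\,y-w\rangle\,ds$, whose integrand lies between $0$ and $sL\|y-w\|^2$. Put $q(y):=\frac{2\mu}{K-1}(Q_i(y;w)-F(x^*))$. Summing (2.2) over $j\neq i$ gives

$$G(y)\le q(y)\le G(y)+\|y-w\|^2 .$$

The function $q(y)-\|y-p\|^2$ is a positive multiple of $f_i$ plus an affine function, so it is convex. Its gradient vanishes at $p$, so $p$ minimizes it. Hence

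$$G(p)\le q(p)\le q(u)-\|u-p\|^2\le G(u)+\|u-w\|^2-\|u-p\|^2.\qquad\square$$

We collect $K$ vectors as the columns of a matrix, as in $X_k=(x_k^1,\dots,x_k^K)$ and $W_k=(w_k^1,\dots,w_k^K)$. A nonnegative $K\times K$ matrix is *column stochastic* if each column sums to one, and *doubly stochastic* if each row does as well.

> **Algorithm 1 (MSA).** Set $W_0=(x_0,\dots,x_0)$. For $k=0,1,\dots$:
>
> - compute $x_{k+1}^i=p_i(w_k^i)$ for $i=1,\dots,K$;
> - set $W_{k+1}=X_{k+1}D^{(k+1)}$.

The next theorem contains [12, Theorem 2.6], which assumes doubly stochastic matrices and bounds the best of the $K$ iterates.

**Theorem 2.4.** *If every $D^{(k)}$ is column stochastic, then Algorithm 1 satisfies, for all $k\ge1$,*

$$\max_{i}F(x_k^i)-F(x^*)\le\frac{(K-1)\|x_0-x^*\|^2}{2\mu k}.$$

*In particular, if $\mu\ge\beta/L$ with $0<\beta\le1$, then $\lceil C/\epsilon\rceil$ iterations give an $\epsilon$-optimal point, where $C=(K-1)L\|x_0-x^*\|^2/(2\beta)$.*

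*Proof.* Let $p=p_i(w)$. Taking $u=w$ in (2.1) gives $G(p)\le G(w)$, and taking $u=0$ gives $G(p)+\|p\|^2\le\|w\|^2$. Therefore

$$(k+1)G(p)+\|p\|^2\le kG(w)+\|w\|^2.$$

So each $p_i$ maps the convex set $S_k:=\{x: kG(x)+\|x\|^2\le\|x_0\|^2\}$ into $S_{k+1}$. Since $x_0\in S_0$ and mixing forms convex combinations, all $x_k^i$ and $w_k^i$ lie in $S_k$. Thus $G(x_k^i)\le\|x_0\|^2/k$, which is the stated bound. That bound is at most $C/k$ when $\mu\ge\beta/L$. $\square$

## 3. Complexity of the fast multiple splitting algorithms

In this section the $D^{(k)}$ are arbitrary doubly stochastic matrices.

> **Algorithm 2 (FaMSA).** Set $X_0=\hat W_0=W_1=(x_0,\dots,x_0)$ and $t_1=1$. For $k=1,2,\dots$:
>
> - compute $x_k^i=p_i(w_k^i)$ for $i=1,\dots,K$;
> - set $\hat W_k=X_kD^{(k)}$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$;
> - set $W_{k+1}=\hat W_k+\dfrac1{t_{k+1}}\Big(t_k(X_k-\hat W_{k-1})-(\hat W_k-\hat W_{k-1})\Big)$.

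We extend the energy to matrices by averaging over columns:

$$H(X,V):=\frac1K\sum_{i=1}^K H(x^i,v^i).$$

**Lemma 3.1.** *If $D$ is doubly stochastic and $0\le\rho\le1$, then*

$$H(\rho^2XD,\ \rho V)\le\rho^2H(X,V).$$

*Proof.* The velocity terms on the two sides are equal. Column $i$ of $\rho^2XD$ is a convex combination of the $x^j$ and $0$, with weights $\rho^2D_{ji}$ and $1-\rho^2$. The value of $G$ there is thus at most $\rho^2\sum_jD_{ji}G(x^j)$. Sum over $i$ and use $\sum_iD_{ji}=1$. $\square$

We now prove the main theorem of [12]. The arXiv version misprints its hypothesis as $\mu\le L$. The algorithm and the proof there both require $\mu\le1/L$, as in Assumption 2.1.

**Theorem 3.2.** *Algorithm 2 satisfies, for all $k\ge1$,*

$$\min_iF(x_k^i)-F(x^*)\le\frac1K\sum_{i=1}^KF(x_k^i)-F(x^*)\le\frac{2(K-1)\|x_0-x^*\|^2}{\mu(k+1)^2}.\tag{3.1}$$

*In particular, if $\mu\ge\beta/L$ with $0<\beta\le1$, then $\lfloor\sqrt{C/\epsilon}\rfloor$ iterations give an $\epsilon$-optimal point, where $C=2(K-1)L\|x_0-x^*\|^2/\beta$.*

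*Proof.* Collecting terms in the last line of Algorithm 2 gives

$$W_{k+1}-\Big(1-\frac1{t_{k+1}}\Big)\hat W_k=\frac{t_k}{t_{k+1}}\Big(X_k-\Big(1-\frac1{t_k}\Big)\hat W_{k-1}\Big).$$

Put $U_k:=(1-1/t_k)\hat W_{k-1}$ and $\rho_k:=t_k/t_{k+1}$. Since $t_{k+1}^2-t_{k+1}=t_k^2$, we have $1-1/t_{k+1}=\rho_k^2$, and so

$$U_{k+1}=\rho_k^2X_kD^{(k)},\qquad W_{k+1}-U_{k+1}=\rho_k(X_k-U_k).\tag{3.2}$$

Lemma 3.1, followed by Lemma 2.3 in each column, yields

$$H(U_{k+1},W_{k+1}-U_{k+1})\le\rho_k^2\,H(X_k,X_k-U_k)\le\rho_k^2\,H(U_k,W_k-U_k).\tag{3.3}$$

Because $U_1=0$, the initial energy is $\|x_0\|^2$. Also $\rho_1\cdots\rho_{k-1}=1/t_k$. Hence

$$\frac1K\sum_{i=1}^KG(x_k^i)\le H(X_k,X_k-U_k)\le H(U_k,W_k-U_k)\le\frac{\|x_0\|^2}{t_k^2}.$$

Finally, $t_{k+1}\ge t_k+\frac12$ gives $t_k\ge(k+1)/2$, which proves (3.1). When $\mu\ge\beta/L$, the right side of (3.1) is at most $C/(k+1)^2$, and this is at most $\epsilon$ for $k\ge\lfloor\sqrt{C/\epsilon}\rfloor$. $\square$

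The iteration count is also correct when it equals zero. Summing (2.2) over all $j$ with $w=x^*$ gives $F(x_0)-F(x^*)\le K\|x_0-x^*\|^2/(2\mu)$, so (3.1) holds at $k=0$ too.

**Remark 3.3.** The proof explains the rule for $t_k$. The recursion (3.2) gives the contraction (3.3) for any factors $\rho_k\in[0,1)$, but in general it cannot be run without knowing $x^*$. In the original coordinates it reads

$$u_{k+1}^i=\rho_k^2\hat w_k^i+(1-\rho_k^2)x^*,\qquad w_{k+1}^i=u_{k+1}^i+\rho_k(x_k^i-u_k^i),$$

with $u_1^i=x^*$. Set $\rho_0:=0$. The unknown $x^*$ cancels from the formula for $w_{k+1}^i$ exactly when $1-\rho_k^2=\rho_k(1-\rho_{k-1}^2)$. In terms of $t_k=1/(1-\rho_{k-1}^2)$, this is Nesterov's relation $t_{k+1}^2-t_{k+1}=t_k^2$.

**Remark 3.4.** Lemma 2.3 uses $\mu\le1/L$ only to obtain $F(p)\le Q_i(p;w)$. Suppose that nonincreasing values $\mu_k$ are found by backtracking, so that this inequality holds for all $K$ subproblems at iteration $k$. Decreasing $\mu$ does not increase $H$, since $F\ge F(x^*)$. Thus (3.1) holds for $k\geq 1$ with $\mu_k$ in place of $\mu$. This covers the extension in [12, Remark 3.3].

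### 3.1. A single-vector variant of the fast algorithms

Goldfarb and Ma also proposed a variant that extrapolates only the average of the $K$ solutions.

> **Algorithm 3 (FaMSA-s).** Set $\hat w_0=w_1=x_0$ and $t_1=1$. For $k=1,2,\dots$:
>
> - compute $x_k^i=p_i(w_k)$ for $i=1,\dots,K$;
> - set $\hat w_k=\frac1K\sum_ix_k^i$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$;
> - set $w_{k+1}=\hat w_k+\dfrac{t_k-1}{t_{k+1}}(\hat w_k-\hat w_{k-1})$.

The estimate stated in [12, Lemma 3.4] controls $F(\hat w_k)$. The energy argument bounds each $F(x_k^i)$ as well.

**Theorem 3.5.** *Algorithm 3 satisfies, for all $k\ge1$,*

$$F(\hat w_k)-F(x^*)\le\max_iF(x_k^i)-F(x^*)\le\frac{2(K-1)\|x_0-x^*\|^2}{\mu(k+1)^2}.$$

*Proof.* The first inequality is the convexity of $F$. For the second, put $u_k:=(1-1/t_k)\hat w_{k-1}$ and $\rho_k:=t_k/t_{k+1}$. Collecting terms as before gives

$$u_{k+1}=\rho_k^2\hat w_k,\qquad w_{k+1}-u_{k+1}=\rho_k(\hat w_k-u_k).$$

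Lemma 3.1 for a single column, the convexity of $H$ and Lemma 2.3 give, in turn,

$$\begin{aligned}H(u_{k+1},w_{k+1}-u_{k+1})&\le\rho_k^2\,H(\hat w_k,\hat w_k-u_k)\\&\le\rho_k^2\max_iH(x_k^i,x_k^i-u_k)\le\rho_k^2\,H(u_k,w_k-u_k).\end{aligned}$$

Since $u_1=0$, it follows that, for every $i$,

$$G(x_k^i)\le H(u_k,w_k-u_k)\le\frac{\|x_0\|^2}{t_k^2}\le\frac{4\|x_0\|^2}{(k+1)^2}.\qquad\square$$

## 4. Conclusions

The $O(1/\sqrt\epsilon)$ bound of Goldfarb and Ma follows from two properties of one fixed convex function. Solving the subproblems does not increase it, and mixing combined with contraction toward a minimizer multiplies it by at most $(t_k/t_{k+1})^2$. The $O(1/\epsilon)$ bound follows because the subproblems map each of a sequence of convex sets into the next. For MSA and FaMSA-s, these arguments bound all $K$ iterates with the original constants.
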